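# A Gibbs Phenomenon for the Autoregressive Approximation of Functional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of a functional autoregression is usually assessed from the first $p$ basis coefficients of the curves. We ask whether the lag structure of these coefficients approaches that of the curves as $p\to\infty$, when the curves are consecutive segments of one continuous record. The record is stationary and Gaussian, and its spectral density is a regular perturbation of $(1+\omega^2)^{-m}$ for an integer $m\ge1$.

In the trigonometric basis the answer is negative at every lag $k\ge2$. The limiting conditional mutual information exceeds the true one by a positive constant, which depends only on $m$ and $k$ and is given explicitly by Slepian's prolate matrix of order $2m$. For the Ornstein–Uhlenbeck process, whose segments form a first order autoregression, the partial correlation at lag two tends to $(\pi^2-4)/(2\pi^2+8)$. In the Legendre and cosine bases the excess vanishes, but the Legendre kernel of this process at lag two still does not tend to zero in $\mathcal L^2$. When $p$ grows slowly, a recent bootstrap test with constant weights rejects order one for this process with probability tending to one, in both the trigonometric and the Legendre basis. Appending end point values to the coefficients removes the excess in every basis.

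## 1 Introduction

Daily curves of electricity demand, temperature or pollution are pieces of a single record, so that each curve starts where the previous one ends. The standard model example is the Ornstein–Uhlenbeck (OU) process. Its segments form a functional autoregression of order one, or FAR(1) process (Bosq, 2000), and are used in specification testing by Álvarez-Liébana et al. (2025).

Inference on the order commonly starts by replacing each curve with $p$ basis coefficients; see Kokoszka and Reimherr (2013) and Aue et al. (2015). Paparoditis (2018) bases a bootstrap on the autoregressive representation of such coefficients. Cui, Dette and Zhou (2026) fix a basis in advance, let $p$ diverge, and test models through the kernels of the resulting vector autoregression. For estimation and prediction, truncation can be replaced by regularization (Mas and Roche, 2026; Zhao, 2026).

It is well known that a projection of a FAR(1) process need not have order one. One expects the additional lags to fade as $p$ grows. We examine whether they do for a segmented record. This case lies outside the theory of Cui et al. (2026). Their Assumptions 4.1 and 4.2 keep the canonical correlations of consecutive coefficient vectors away from one, whereas a shared end point drives the largest of them to one. Their data example is nevertheless of this kind within each working week.

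For Gaussian records whose spectral density decays like an even power (Assumption 2.1), we determine the limit at every lag $k\ge2$ in three bases. The trigonometric basis leaves an excess that is the same for all records of a given smoothness. The Legendre and cosine bases leave none. For the OU process we also describe the kernels themselves, and we derive consequences for order selection and testing.

The closest earlier results concern temporal aggregation. Working (1960) found the correlation $1/4$ in differenced averages of a random walk, which corresponds to one basis function. Our result shows that infinitely many trigonometric functions lower this value only to about $0.21$. Sims (1971) and Geweke (1978) studied the distortion of distributed lags by sampling. Universal limiting zeros under fast point sampling were obtained by Åström et al. (1984), Brockwell et al. (2012) and Kevei (2018). Foster and Habermann (2023) describe the truncation error of Fourier and polynomial expansions of a Brownian bridge on one interval. To our knowledge, neither the persistence of the additional lags as $p\to\infty$ nor its connection with the matrix of Slepian (1978) has been observed.

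Section 2 introduces the setting and reduces the problem to the end points of the curves. Section 3 states the results. All proofs are given in the supplemental material.

## 2 Autoregressive approximation of a segmented record

**Convention.** We write $|\cdot|$ for the Euclidean or $\mathcal L^2$-norm, $\|\cdot\|$ for the operator norm and $|\cdot|_F$ for the Frobenius norm. Matrices of order $m$ are indexed by $0,\dots,m-1$, and $J=\operatorname{diag}((-1)^j)$. Inequalities between symmetric matrices refer to the Loewner order. The constant $K$ may change between lines and does not depend on $p$ or $n$.

The curves are $Y_i(u)=X(i-1+u)$, $u\in[0,1]$.

**Assumption 2.1.** The process $X$ is real, centered, stationary and Gaussian, with spectral density
$$f(\omega)=c_0(1+\omega^2)^{-m}\{1+h(\omega)\}.$$
Here $c_0>0$, $m\ge1$ is an integer, and $h$ is bounded and integrable with $\inf h>-1$.

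This covers continuous-time ARMA processes with positive spectral density. In particular it covers the CAR($m$) process $LX=\dot W$, where $W$ is a standard Brownian motion and $L=\sum_{l=0}^ma_l\partial^l$ has $a_m=1$ and all characteristic roots in the open left half-plane. For this process $Y_i$ is a linear function of $S(i-1)$ plus an independent innovation, where $S=(X,X',\dots,X^{(m-1)})^\top$. Its segments are therefore FAR(1) in $\mathcal C^{m-1}[0,1]$. The OU process is the case $L=\partial+a$ with $a>0$.

Let $V_p$ be spanned by the first $p$ functions of an orthonormal basis, and let $\mathbf r_i\in\mathbb R^p$ hold the coefficients of $Y_i$. We consider three bases.

- The **trigonometric** basis is $1,\sqrt2\cos2\pi lu,\sqrt2\sin2\pi lu$, $l\ge1$, with $p$ odd.
- The **Legendre** basis is $\alpha_l(u)=\sqrt{2l+1}\,P_l(2u-1)$, $l\ge0$.
- The **cosine** basis is $1,\sqrt2\cos\pi lu$, $l\geq1$. This is the system called Fourier in the appendix of Cui et al. (2026).

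The best linear predictor of $\mathbf r_i$ from $b$ lags has coefficient matrices $\Psi_1,\dots,\Psi_b$ and error covariance $\Sigma_b$. We denote by $\psi_j^{(p,b)}$ the kernel on $[0,1]^2$ with basis coefficients $\Psi_j$, and by $\psi_j^{(p,\infty)}$ its limit as $b\to\infty$. For $k\geq 2$, the contribution of lag $k$ is measured by
$$\mathcal I_k^{(p)}=\frac12\log\frac{\det\Sigma_{k-1}}{\det\Sigma_k}=\frac12\log\frac{D_k^2}{D_{k-1}D_{k+1}},\qquad D_n=\det\operatorname{Cov}(\mathbf r_1,\dots,\mathbf r_n).\tag{2.1}$$
This is the mutual information of $\mathbf r_1$ and $\mathbf r_{k+1}$ given the vectors between them. It equals $-\frac12\sum\log(1-\varrho^2)$, summed over the partial canonical correlations $\varrho$, and it vanishes exactly when $\psi_k^{(p,k)}=0$.

For the complete curves, regress $X$ on $[0,1]$ and $X$ on $[k,k+1]$ on the record over $[1,k]$. Let $\rho_k$ be the orthogonal projection from the first closed span of residuals to the second, and put
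$$\mathcal I_k=-\tfrac12\log\det(I-\rho_k^*\rho_k).$$
For a CAR($m$) process, $\mathcal I_k=0$ for all $k\ge2$. Our question is whether $\mathcal I_k^{(p)}\to\mathcal I_k$.

For a CAR($m$) process the question can be moved to the end points. Put $L^*=\sum_la_l(-\partial)^l$ and $\tau_u(\phi)=(\phi(u),\dots,\phi^{(m-1)}(u))^\top$. Let $\sigma_i\in\mathbb R^m$ have entries $(-1)^j\sum_{l>j}a_lX^{(l-1-j)}(i)$; it is an invertible linear function of $S(i)$. Integration by parts gives
$$\int_0^1\phi(u)\,dW(i-1+u)=\langle L^*\phi,Y_i\rangle+\tau_1(\phi)^\top\sigma_i-\tau_0(\phi)^\top\sigma_{i-1}.\tag{2.2}$$
The space $U=\{\phi:L^*\phi\in V_p\}$ has dimension $p+m$. Summing over an $\mathcal L^2$-orthonormal basis of $U$, define
$$q(x,y)=\sum_\phi\{\tau_1(\phi)^\top y-\tau_0(\phi)^\top x\}^2=:x^\top Ax+2x^\top By+y^\top Cy.\tag{2.3}$$
With $\Omega=\operatorname{Cov}(\sigma_0)^{-1}$, let
$$R_0=\Omega,\qquad R_{n+1}=C-B^\top(A+R_n)^{-1}B.\tag{2.4}$$

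**Proposition 2.1.** *For a CAR($m$) process, $R_n=\operatorname{Cov}(\sigma_n\mid\mathbf r_1,\dots,\mathbf r_n)^{-1}$, and*
$$2\mathcal I_k^{(p)}=\varphi(R_{k-1})-\varphi(R_k),\qquad\varphi(R)=\log\frac{\det(R+A-BC^{-1}B^\top)}{\det R}.\tag{2.5}$$

The right side of (2.5) is unchanged if $A,B,C,\Omega$ undergo a common congruence. We use this to rescale them.

## 3 Main results

### 3.1 Partial autocorrelations

Let $s(l)=\sin(\pi l/2)/(\pi l)$, with $s(0)=1/2$. The prolate matrix is
$$\Pi=\big(s(j-k)\big)_{j,k=1}^{2m}.$$
Its symbol is the indicator of a half circle, so its eigenvalues lie in $(0,1)$. Conjugation by alternating signs turns $\Pi$ into $I-\Pi$, so they are symmetric about $1/2$. Let $\lambda$ be the $m$th largest eigenvalue, and let $\delta_k$ be the absolute determinant of the upper right $m\times m$ block of $(I-\Pi^{-1})^k$. Set
$$\gamma_{m,k}=\frac12\log\frac{\delta_k^2}{\delta_{k-1}\delta_{k+1}},\qquad\theta_m=\frac{1-\lambda}{\lambda}.$$

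**Theorem 3.1.** *Suppose Assumption 2.1 holds and $k\ge2$. Then $\mathcal I_k$ is finite, and the following statements hold.*

*(a) In the trigonometric basis,*
$$\lim_{p\to\infty}\mathcal I_k^{(p)}=\mathcal I_k+\gamma_{m,k}.$$

*(b) We have $\gamma_{m,k}>0$ and $0<\theta_m<1$. For fixed $m$, $\sum_{j>k}\gamma_{m,j}\asymp\theta_m^{2k}$ as $k\to\infty$.*

*(c) In the Legendre and cosine bases, $\mathcal I_k^{(p)}\to\mathcal I_k$. For a CAR($m$) process in the Legendre basis, $\mathcal I_2^{(p)}\sim m^4/(8p^2)$.*

For $m=1$ the eigenvalues of $\Pi$ are $\frac12\pm\frac1\pi$. Hence
$$\theta_1=\frac{\pi-2}{\pi+2}\approx0.222,\qquad\delta_k=\frac{\theta_1^{-k}-\theta_1^k}{2}.$$
The OU coefficients have at most one nonzero partial canonical correlation at each lag, because the state is scalar. By part (a), in the trigonometric basis it converges to
$$\frac{\theta_1^{-1}-\theta_1}{\theta_1^{-k}-\theta_1^k},\qquad\text{which for }k=2\text{ equals }\frac{\pi^2-4}{2(\pi^2+4)}\approx0.212.$$
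These limits do not depend on the mean reversion $a$. A smoother record does not help. For $m=2$ we have $\lambda=\frac12+\frac{\sqrt{13}-1}{3\pi}$, and so $\theta_2\approx0.288$.

The mechanism is simple. Trigonometric coefficients leave errors at the two ends of a curve that remain correlated after rescaling. Since neighbouring curves share an end point, the curve before yesterday carries information about where yesterday's curve ended.

### 3.2 Coefficient kernels

The statistics of Cui et al. (2026) measure kernels in $\mathcal L^2$. In this norm the Legendre basis also retains a spurious lag.

**Theorem 3.2.** *Let $X$ be the OU process and $g(u)=e^{-au}$. Fix $2\le b\le\infty$ and let $p\to\infty$.*

*(a) In the Legendre basis, $|\psi_2^{(p,b)}|\to|g|/(2\sqrt3)$.*

*(b) In the trigonometric basis, $|\psi_j^{(p,b)}|\asymp\sqrt p$ for each fixed $j\le b$. Moreover, for every $x\in\mathcal C^2[0,1]$,*
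$$\int_0^1\psi_j^{(p,\infty)}(\cdot,v)x(v)\,dv\to(-\theta_1)^{j-1}\{x(1)+\theta_1x(0)\}\,g\quad\text{in }\mathcal L^2.\tag{3.1}$$

Since $Y_i(0)=Y_{i-1}(1)$, the sum $\sum_{j\geq 1}(-\theta)^{j-1}\{Y_{i-j}(1)+\theta Y_{i-j}(0)\}$ telescopes to $Y_{i-1}(1)$ whenever $|\theta|<1$. The segments thus have a whole family of autoregressive representations. By (3.1), trigonometric truncation selects the one with $\theta=\theta_1$, which has infinite order.

### 3.3 Order selection and specification testing

Given $Y_1,\dots,Y_n$, let $\widehat\psi_j$ and $\widehat\Sigma_b$ be the least squares estimates from a vector autoregression of order $b$. Let $\widehat b$ minimize
$$\mathrm{AIC}(b)=\log\det\widehat\Sigma_b+2bp^2/(n-b)$$
over a fixed set $\{1,\dots,b_{\max}\}$ with $b_{\max}\ge2$.

With constant weights, Algorithm 3 of Cui et al. (2026) rejects FAR(1) when $\sqrt n\sum_{j=2}^b|\widehat\psi_j|$ exceeds the conditional $(1-\alpha)$-quantile of a multiplier bootstrap with block length $\ell$. The bootstrap is recalled in (A.6).

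**Theorem 3.3.** *Let $p=p_n\to\infty$ and $\ell=\ell_n\geq1$ be deterministic.*

*(a) Under Assumption 2.1, in the trigonometric basis with $p^2=o(n)$, $\mathbb P(\widehat b=b_{\max})\to1$.*

*(b) For a CAR($m$) process, in the Legendre basis with $p^5=o(n)$, $\mathbb P(\widehat b\ge2)\to1$.*

*(c) Consider the OU process in either of these two bases, with $\ell p^4(p+\log n)=o(n)$. Let $b\ge2$ be fixed, or let $b=\widehat b$. Then, for every $\alpha\in(0,1)$, the test with constant weights rejects FAR(1) with probability tending to one.*

The condition in (c) holds for $p=O(n^{2/17})$ and $\ell=O(n^{1/3})$, which includes the rates discussed by Cui et al. (2026). The result does not contradict their theorems, whose assumptions exclude these curves.

### 3.4 Two corrections

The classical treatment of the Gibbs phenomenon adds polynomials to the trigonometric system (Lanczos, 1966). Here a fixed number of them is not enough, while the end point values are.

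**Proposition 3.1.** *Suppose Assumption 2.1 holds and $k\ge2$.*

*(a) Let $m=1$, and enlarge the trigonometric space $V_p$ by $u,\dots,u^r$ for a fixed $r\geq1$. Then $\lim_p\mathcal I_k^{(p)}>\mathcal I_k$.*

*(b) In any orthonormal basis, replace $\mathbf r_i$ by $(\mathbf r_i,S(i))$. Then $\mathcal I_k^{(p)}\to\mathcal I_k$. For a CAR($m$) process the enlarged series is a vector autoregression of order one for every $p$.*

We leave open the case of non-integer $m$, and the behaviour of the test with data-adaptive weights.

# Supplemental Material

## A Technical proofs of main results

We use Lemmas B.1–B.4, whose proofs rely on Proposition 2.1 and its proof but on none of the results of Section 3. The recursion (2.4) is a Kalman filter in information form. Evaluating block tridiagonal determinants by transfer matrices is also a standard device; see Molinari (2008).

**Proof of Proposition 2.1.** The map $\phi\mapsto(L^*\phi,\tau_1(\phi))$ is a bijection from $U$ to $V_p\times\mathbb R^m$. Let $\xi_i\in\mathbb R^{p+m}$ collect the variables (2.2) over an orthonormal basis of $U$. The $\xi_i$, $i\geq1$, are independent, standard normal and independent of $\sigma_0$.

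The linear map
$$(\sigma_0,\mathbf r_1,\sigma_1,\dots,\mathbf r_n,\sigma_n)\mapsto(\sigma_0,\xi_1,\dots,\xi_n)$$
is block triangular, and its last $n$ diagonal blocks are one and the same invertible matrix. The vector on the left therefore has a density proportional to
$$\exp\Big\{-\tfrac12\Big(\sigma_0^\top\Omega\sigma_0+\sum_{i=1}^n|\xi_i|^2\Big)\Big\},\tag{A.1}$$
and its precision matrix has determinant $c^n\det\Omega$ for some $c>0$ not depending on $n$.

The $\sigma$-block of this precision matrix is the form $\sigma_0^\top\Omega\sigma_0+\sum_iq(\sigma_{i-1},\sigma_i)$. Eliminating $\sigma_0,\sigma_1,\dots$ in turn identifies $R_n$, and shows that the block has determinant
$$d_n=\det R_n\prod_{i=0}^{n-1}\det(A+R_i).\tag{A.2}$$
By the Schur complement formula, $D_n=d_n/(c^n\det\Omega)$. The same formula gives
$$\det(A+R_n)\det R_{n+1}=\det C\,\det(R_n+A-BC^{-1}B^\top).$$
Hence $d_{n+1}/d_n=e^{\varphi(R_n)}\det C$, and (2.5) follows from (2.1). □

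**Proof of Theorem 3.1.** By Lemma B.1, $\mathcal I_k$ is finite and it suffices to treat a CAR($m$) process. Introduce the $m\times m$ matrices
$$P=(s(j-k)),\qquad Q=I-P=JPJ,\qquad G=(s(j+k+1)),\qquad H=GJ=JG.$$
Direct integration gives
$$H_{jk}=\frac1{2\pi}\int_{|\xi|<1}(i\xi)^j\,\overline{(i\xi)^k}\,d\xi=\frac1{2\pi}\int_{|\xi|>1}(i\xi)^{-j-1}\,\overline{(i\xi)^{-k-1}}\,d\xi.\tag{A.3}$$
In particular $H>0$, and the form
$$q_\infty(x,y)=(y-x)^\top H(y-x)+z^\top H^{-1}z,\qquad z=Py+Qx,\tag{A.4}$$
is positive definite on $\mathbb R^{2m}$.

*(a)* The operator $L^*$ maps $V_p$ onto itself, so $U=V_p\oplus\ker L^*$. No nonzero solution of $L^*\chi=0$ is periodic or antiperiodic, so Lemma B.2 applies with $N=\ker L^*$. After rescaling, $q\to q_\infty$ and $\Omega\to0$.

For the rest of (a) and in (b), let $A,B,C$ be the blocks of $q_\infty$, and let $R_n$ solve (2.4) with $R_0=0$. Then $R_n>0$ for $n\ge1$. By continuity,
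$$2\mathcal I_k^{(p)}\to\varphi(R_{k-1})-\varphi(R_k)=\log\frac{d_k^2}{d_{k-1}d_{k+1}},$$
with $d_n$ as in (A.2).

To compute $d_n$, take any $x,y$ and put
$$\eta_0=-(Ax+By)=H(y-x)-QH^{-1}z,\qquad\eta_1=B^\top x+Cy=H(y-x)+PH^{-1}z.$$
Then $H(\eta_1-\eta_0)=z$ and $Q\eta_1+P\eta_0=H(y-x)$. With $\zeta_i=-J\eta_i$, these two equations read
$$\begin{pmatrix}P&G\\G&P\end{pmatrix}\begin{pmatrix}y\\\zeta_1\end{pmatrix}=\begin{pmatrix}-Q&G\\G&-Q\end{pmatrix}\begin{pmatrix}x\\\zeta_0\end{pmatrix}.$$
The matrix on the left is $(s(j-k))$ with the indices ordered as $0,\dots,m-1,-1,\dots,-m$. It is thus $\Pi$ after a permutation, and the matrix on the right is $\Pi-I$. Consequently,
$$(y,\zeta_1)=\mathcal M(x,\zeta_0),\qquad\mathcal M=I-\Pi^{-1}.$$

If $By=0$, the choice $x=0$ gives $\zeta_0=0$ and hence $y=0$. So $B$ is invertible. Next, the choice $y=-B^{-1}(A+R_n)x$ gives $\eta_0=R_nx$ and $\eta_1=R_{n+1}y$. Iterating from $(x_0,0)$ yields
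$$\mathcal M^n(x_0,0)=(x_n,-JR_nx_n),\qquad x_{i+1}=-B^{-1}(A+R_i)x_i.$$
The off-diagonal block of $\mathcal M^n$ therefore has absolute determinant $\delta_n=d_n/|\det B|^n$. This proves (a).

*(b)* We have $R_1>R_0$ and
$$R_{n+1}-R_n=B^\top\{(A+R_{n-1})^{-1}-(A+R_n)^{-1}\}B.$$
Since $B$ is invertible, $R_n$ increases strictly, to a limit $R\le C$. Put $\tilde A=A-BC^{-1}B^\top>0$. The derivative of $\varphi$ at $R'>0$ in the direction $\Delta$ is
$$-\operatorname{tr}\big[\{R'^{-1}-(R'+\tilde A)^{-1}\}\Delta\big],\tag{A.5}$$
and the matrix in braces is positive definite. Hence $\gamma_{m,k}>0$, and $\sum_{j>k}\gamma_{m,j}\asymp\|\Delta_k\|$ with $\Delta_k=R-R_k$.

Let $F=-(A+R)^{-1}B$. Then $y^\top(R-F^\top RF)y=q_\infty(Fy,y)$, so all eigenvalues of $F$ lie in the open unit disc. Moreover,
$$\mathcal M(Fy,-JRFy)=(y,-JRy).$$
Thus $F$ is similar to a restriction of the symmetric matrix $\mathcal M^{-1}$ to an invariant subspace, and it is diagonalizable. The spectrum of $\mathcal M$ is invariant under inversion, so $\mathcal M^{-1}$ has at most $m$ eigenvalues in the open disc. These must be the eigenvalues of $F$. It follows that $F$ has spectral radius $\theta_m<1$ and that $\|F^k\|\asymp\theta_m^k$.

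Finally, (2.4) gives $\Delta_{k+1}=F^\top\{\Delta_k+\Delta_k(A+R_k)^{-1}\Delta_k\}F$, whence
$$F^\top\Delta_kF\le\Delta_{k+1}\le(1+K\|\Delta_k\|)F^\top\Delta_kF.$$
Since $\Delta_k\to0$, the upper bound shows that $\|\Delta_k\|$ decays geometrically. The product of the factors $1+K\|\Delta_k\|$ then converges. As $\Delta_0>0$, we obtain $\|\Delta_k\|\asymp\|F^k\|^2$.

*(c)* Suppose that, after rescaling, $\Omega\to0$, $B\to0$, and $A,C$ have positive definite limits. Then all $R_n$ with $n\ge1$ have the same limit, and $\mathcal I_k^{(p)}\to0$ by (2.5).

*Legendre basis.* Lemma B.3 verifies these conditions. With the Hilbert matrix $E$ of that lemma, put $M_0=E^{-1}-(E+JEJ)^{-1}$. Then, after rescaling,
$$R_2-R_1=B^\top\{JM_0J+o(1)\}B=p^{-2}(\mathbf 1^\top M_0\mathbf 1)\,\mathbf 1\mathbf 1^\top+o(p^{-2}).$$
By (A.5), $2p^2\mathcal I_2^{(p)}\to(\mathbf 1^\top M_0\mathbf 1)^2$.

A Cauchy matrix $M=(1/(x_j+x_k))$ satisfies $\operatorname{diag}(x)M+M\operatorname{diag}(x)=\mathbf 1\mathbf 1^\top$. Multiplying by $M^{-1}$ and taking traces gives $\mathbf 1^\top M^{-1}\mathbf 1=2\sum_jx_j$. We apply this with $x_j=j+\frac12$, first to $E$ and then to its submatrices with even and with odd indices. The matrix $E+JEJ$ is twice the direct sum of these submatrices. Hence $\mathbf 1^\top M_0\mathbf 1=m^2-m^2/2$, which gives the stated constant.

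*Cosine basis.* Split $Y_1$ into its even and odd parts about $u=1/2$. They are independent, because the covariance function of $X$ is even. Let $T^+$ and $T^-$ be the periodic and antiperiodic spaces of Lemma B.2. The even functions in $V_p$ are those in $T^+$, and the odd functions in $V_p$ are those in $T^-$.

With $\kappa$ and $\Lambda$ as in that lemma, let $\tilde S_u$ have entries $(-1)^j\kappa^{j+1/2}X^{(m-1-j)}(u)$. Then $\Lambda^{-1}\sigma_u=\{I+O(1/p)\}\tilde S_u$ for $u=0,1$. Put $\tilde J=(-1)^{m-1}J$. The vector $Z_+=\tilde S_1+\tilde J\tilde S_0$ depends only on the even part, and $Z_-=\tilde S_1-\tilde J\tilde S_0$ depends only on the odd part.

By (A.1) with $n=1$ and Lemma B.2, the conditional precision of $(\tilde S_0,\tilde S_1)$ given the $T^\pm$-coefficients tends to $q_\infty(\pm x,y)$. So the conditional covariance of $Z_+$ given the $T^+$-coefficients and that of $Z_-$ given the $T^-$-coefficients have the same limit $\Gamma_0>0$.

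Given the cosine coefficients, $Z_+$ and $Z_-$ are independent and have exactly these two conditional covariances. The conditional covariance of $(\tilde J\tilde S_0,\tilde S_1)$ therefore tends to $\operatorname{diag}(\Gamma_0/2,\Gamma_0/2)$. By (A.1) again, the rescaled matrix $\left(\begin{smallmatrix}A+\Omega&B\\B^\top&C\end{smallmatrix}\right)$ has a positive definite block diagonal limit, as required. □

**Proof of Theorem 3.2.** Here $\sigma_i=X(i)$ and $A,B,C$ are scalars, which we do not rescale. Stationarity and Proposition 2.1 give $R_0\le R_1\le\dots\le C$. Let $k_u\in U$ represent evaluation at $u\in\{0,1\}$, and put $w_u=L^*k_u\in V_p$.

Let $\widehat\sigma_i=\mathbb E(\sigma_i\mid\mathbf r_1,\dots,\mathbf r_i)$. By (A.1), it is the $y$-coordinate of the minimizer of
$$R_{i-1}(x-\widehat\sigma_{i-1})^2+q(x,y)+2y\langle w_1,Y_i\rangle-2x\langle w_0,Y_i\rangle.$$
With $F_i=-B/(A+R_{i-1})$, this gives
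$$R_i\widehat\sigma_i=F_iR_{i-1}\widehat\sigma_{i-1}+\langle F_iw_0-w_1,Y_i\rangle.$$
The predictor of the projection of $Y_{b+1}$ is $\widehat\sigma_bg_p$, where $g_p$ is the projection of $g$ on $V_p$. Therefore $\psi_j^{(p,b)}(u,v)=g_p(u)\beta_j(v)$, with
$$\beta_j=R_b^{-1}\Big(\prod_{i=b-j+2}^bF_i\Big)(F_{b-j+1}w_0-w_1).$$
For $b=\infty$, replace $R_b$ and the $F_i$ by their limits $R$ and $F$.

In both bases $LV_p\subset V_p\subset U$. Integration by parts thus gives, for $v\in V_p$,
$$\langle w_1,v\rangle=(Lv)(1)-Cv(1)-Bv(0),\qquad\langle w_0,v\rangle=(Lv)(0)+Bv(1)+Av(0).$$

*(a)* By Lemma B.3, $A$ and $C$ equal $p^2+O(p)$, and $|B|\sim p$. Uniformly in $i$, we get $R_i\sim p^2$ for $i\ge1$ and $|F_i|\sim1/(2p)$ for $i\ge2$. Also $F_1=O(1/p)$. Since
$$\langle w_1,\alpha_l\rangle=\sqrt{2l+1}\,\{l^2-p^2+O(p)\},\qquad l<p,$$
we have $|w_1|^2\sim\int_0^p2t(p^2-t^2)^2\,dt=p^6/3$. In the same way $|w_0|=O(p^3)$. Hence $|\beta_2|\to1/(2\sqrt3)$.

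*(b)* With $\kappa=\pi p$, Lemma B.2 gives $A\sim C\sim\kappa(\frac\pi4+\frac1\pi)$ and $B\sim\kappa(\frac\pi4-\frac1\pi)$. Thus $R_i\asymp p$ for $i\geq1$, and the $F_i$ are negative, bounded and bounded away from zero.

At each frequency $\omega$ of $V_p$, the number $\int_0^1(F_iw_0-w_1)e^{i\omega u}du$ is $O(p)$ and has imaginary part $(F_i-1)\omega$. So $|F_iw_0-w_1|\asymp p^{3/2}$ and $|\beta_j|\asymp\sqrt p$.

Now let $b=\infty$. The limit $R$ is the positive root of $(C-R)(A+R)=B^2$, so $R\sim\kappa$ and $F\to-\theta_1$. We have $C+FB=R$ and $B+FA=-FR$. For the projection $x_p$ of $x$, which is periodic, it follows that
$$\langle\beta_j,x\rangle=F^{j-1}(1-F)\big[x_p(0)-\{x_p'(0)+ax_p(0)\}/R\big].$$
Dirichlet's theorem gives $x_p(0)\to\{x(0)+x(1)\}/2$. After one integration by parts it also gives $x_p'(0)=p\{x(0)-x(1)\}+O(1)$. The limit (3.1) follows from $(1+\theta_1)(\frac12+\frac1\pi)=1$ and $(1+\theta_1)(\frac12-\frac1\pi)=\theta_1$. □

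**Proof of Theorem 3.3.** *(a), (b)* The determinant of $\widehat\Sigma_k$ is the ratio of the determinants of two sample second moment matrices, those of $(\mathbf r_i,\dots,\mathbf r_{i-k})$ and of $(\mathbf r_{i-1},\dots,\mathbf r_{i-k})$. Whitening both vectors and applying Lemma B.4 gives
$$\mathrm{AIC}(k-1)-\mathrm{AIC}(k)=2\mathcal I_k^{(p)}+O_{\mathbb P}\big(\sqrt{p/n}+p^2/n\big),\qquad2\le k\le b_{\max}.$$
In case (a), the right side has a positive limit for every $k$, by Theorem 3.1. In case (b), the error is $o_{\mathbb P}(p^{-2})$, while $\mathcal I_2^{(p)}\asymp p^{-2}$.

*(c)* By (a) and (b), it suffices to consider a fixed $b\ge2$. We work with unstandardized coefficients, since standardization cancels in both the estimated and the bootstrapped kernels. Let $\Gamma$ be the covariance matrix of the stacked lags $(\mathbf r_{i-1},\dots,\mathbf r_{i-b})$.

A marginal precision matrix is dominated by the corresponding block of the joint one. So (A.1) gives $\|\Gamma^{-1}\|\le\|L^*|_U\|^2$. For unit vectors $\phi\in U$ and $v\in V_p$,
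$$\langle L^*\phi,v\rangle=\langle\phi,Lv\rangle-\phi(1)v(1)+\phi(0)v(0).$$
The end point values of $\phi$ and $v$ are $O(p)$, because $A,C=O(p^2)$ and $V_p\subset U$. Also $|v'|=O(p^2)$, by the $\mathcal L^2$ inequalities of Markov and Bernstein. Hence $\|\Gamma^{-1}\|=O(p^4)$.

Let $\zeta_i$ be the stacked lags multiplied by $\Gamma^{-1/2}$, let $\widehat M=n^{-1}\sum_i\zeta_i\zeta_i^\top$, and let $e_i$ be the population residual. Then $\|\widehat M^{-1}\|=O_{\mathbb P}(1)$ by Lemma B.4. For $\Psi=(\Psi_1,\dots,\Psi_b)$ we have
$$\widehat\Psi-\Psi=\Big(\frac1n\sum_ie_i\zeta_i^\top\Big)\widehat M^{-1}\Gamma^{-1/2}.$$
Apply Lemma B.4 to $(\Sigma_b^{-1/2}e_i,\zeta_i)$, and use $\operatorname{tr}\Sigma_b\le\mathbb E|Y_1|^2$. The first factor has expected squared Frobenius norm $O(p/n)$, so $|\widehat\Psi-\Psi|_F^2=O_{\mathbb P}(p^5/n)$. By Theorem 3.2, $|\widehat\psi_2|$ is bounded away from zero in probability.

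The bootstrapped kernels have coefficient matrix $Z^*\widehat M^{-1}\Gamma^{-1/2}$, where
$$Z^*=\frac1{\sqrt{\ell(n-b-\ell+1)}}\sum_{t=b+1}^{n-\ell+1}\nu_t\sum_{i=t}^{t+\ell-1}\widehat e_i\zeta_i^\top.\tag{A.6}$$
Here the $\widehat e_i$ are the fitted residuals and the $\nu_t$ are independent standard normal multipliers. The bootstrap statistic is the sum of the norms of these kernels over $j=2,\dots,b$.

By the Cauchy–Schwarz inequality,
$$\mathbb E(|Z^*|_F^2\mid\text{data})\le K\ell\,\max_i|\zeta_i|^2\,\frac1n\sum_i|\widehat e_i|^2=O_{\mathbb P}\{\ell(p+\log n)\}.$$
We used $\sum_i|\widehat e_i|^2\le\sum_i|\mathbf r_i|^2$ and the chi-square tail bound. By Markov's inequality, the squared critical value is $O_{\mathbb P}\{\ell p^4(p+\log n)\}=o_{\mathbb P}(n)$. □

**Proof of Proposition 3.1.** *(a)* By Lemma B.1 we may take $X$ to be an OU process. Then $U$ is the sum of the trigonometric space and $N=\operatorname{span}(u,\dots,u^r,e^{au})$.

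Suppose that $\chi\in N$ and its first $r$ derivatives each take equal values at $0$ and $1$. The $r$th derivative shows that the coefficient of $e^{au}$ is zero, and the lower derivatives then give $\chi=0$. So Lemma B.2 applies with $r+1$ in place of $m$, and we evaluate its limit at multiples of the first unit vector $\mathbf e$.

Put $o=(P-\frac12I)\mathbf e$, which vanishes at even indices. Since $H$ commutes with $J$, the limiting form is
$$c_1(y-x)^2+c_2(x+y)^2,\qquad c_1=H_{00}+o^\top H^{-1}o>0,\quad c_2=\tfrac14(H^{-1})_{00}>0.$$
The entries of $\pi H$ and $\pi o$ are rational, so $\pi c_1$ and $c_2/\pi$ are rational. As $\pi^2$ is irrational, $B=c_2-c_1\ne0$. The first paragraph of the proof of Theorem 3.1(b) now shows that the excess is positive at every lag.

*(b)* For a CAR($m$) process, $(\mathbf r_i,S(i))$ is a linear function of $S(i-1)$ plus a functional of the increments of $W$ on $[i-1,i]$. It is therefore an autoregression of order one, and it is nondegenerate by (A.1). Lemma B.1 gives the general case. □

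## B Additional technical results

The first lemma uses the classical comparison of Gaussian laws by Fredholm determinants; see Ibragimov and Rozanov (1978).

**Lemma B.1.** *Let $X$ satisfy Assumption 2.1, and let $X^0$ be a CAR($m$) process. Let $\mathbf r_i$ consist of finitely many linear functionals of $Y_i$, whose spans increase with $p$ and have dense union in the closed span of the values of $Y_i$. Assume $D_n>0$ for all $n$. Then, for $k\ge2$,*
$$\mathcal I_k^{(p)}(X)-\mathcal I_k^{(p)}(X^0)\to\mathcal I_k(X)<\infty.$$

*Proof.* After multiplying $X$ by a constant, $f=(1+h_0)f_0$. Here $f_0$ is the spectral density of $X^0$, and $h_0$ is bounded and integrable with $\inf h_0>-1$. Let $\mathcal H_n$ be the closed real span of the functions $e^{i\omega t}$, $t\in[0,n]$, in $\mathcal L^2(f_0)$. The covariance of $X$ on this space is $I+\mathcal T_n$, where $\mathcal T_n$ is the compression of multiplication by $h_0$.

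An orthonormal basis of $\mathcal H_n$ consists of $m$ combinations of the entries of $S(0)$, together with the integrals $\int_0^n\phi_l\,dW$ for an orthonormal basis $\{\phi_l\}$ of $\mathcal L^2[0,n]$. Their spectral representatives are polynomials of degree less than $m$, and the functions $\sum_ja_j(i\omega)^j\int_0^n\phi_l(t)e^{i\omega t}dt$. By Parseval's identity, the sum of their squared moduli, multiplied by $f_0(\omega)$, is at most $K+n/(2\pi)$. The compressions of the positive and negative parts of $h_0$ thus have finite trace, and $\mathcal T_n$ is trace class.

Let $\mathcal P_p$ be the projection of $\mathcal H_n$ on the span of $\mathbf r_1,\dots,\mathbf r_n$. Since $\mathcal P_p\to I$ strongly, $\mathcal P_p\mathcal T_n\mathcal P_p\to\mathcal T_n$ in trace norm. The Fredholm determinant is continuous in this norm (Simon, 2005), so
$$D_n(X)/D_n(X^0)=\det(I+\mathcal P_p\mathcal T_n\mathcal P_p)\to\det(I+\mathcal T_n)=:t_n\in(0,\infty).$$

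By the Markov property of the state of $X^0$, we have an orthogonal decomposition $\mathcal H_{k+1}=\mathcal E_-\oplus\mathcal E_0\oplus\mathcal E_+$. Here $\mathcal E_0$, $\mathcal E_-\oplus\mathcal E_0$ and $\mathcal E_0\oplus\mathcal E_+$ are the spans over $[1,k]$, $[0,k]$ and $[1,k+1]$. Let $\mathcal S$ be the Schur complement of the $\mathcal E_0$-block in $I+\mathcal T_{k+1}$. It is the covariance operator of the residuals that define $\rho_k$.

By stationarity, $t_{k+1}=t_{k-1}\det\mathcal S$ and $t_k=t_{k-1}\det\mathcal S_{--}=t_{k-1}\det\mathcal S_{++}$. Therefore
$$\frac{t_{k-1}t_{k+1}}{t_k^2}=\frac{\det\mathcal S}{\det\mathcal S_{--}\det\mathcal S_{++}}=\det(I-\rho_k^*\rho_k),$$
and the claim follows from (2.1). □

**Lemma B.2.** *Let $\epsilon=\pm1$, $\kappa=\pi p$ and $\Lambda=\operatorname{diag}(\kappa^{-j-1/2})$. Let $T^\epsilon$ be the space of real trigonometric polynomials whose frequencies satisfy $e^{i\omega}=\epsilon$ and $|\omega|<\kappa$. Let $N$ be a fixed space of smooth real functions on which the jump map $\mathsf d=\tau_0-\epsilon\tau_1$ is a bijection onto $\mathbb R^m$. Then the form (2.3) of $U=T^\epsilon\oplus N$ satisfies*
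$$q(\Lambda x,\Lambda y)\to q_\infty(x,\epsilon y).$$

*Proof.* Put $\mathsf t=(\tau_0+\epsilon\tau_1)/2$. After replacing $\epsilon y$ by $y$, we need the squared norm on $U$ of the functional
$$\phi\mapsto(y-x)^\top\Lambda\mathsf t(\phi)-\tfrac12(x+y)^\top\Lambda\mathsf d(\phi).$$
All sums below run over frequencies with $e^{i\omega}=\epsilon$, symmetrically about zero, and $\xi=\omega/\kappa$.

On $T^\epsilon$ the jump vanishes, and the squared norm is
$$\kappa^{-1}\sum_{|\omega|<\kappa}\Big|\sum_j(i\xi)^j(y_j-x_j)\Big|^2.$$
By (A.3), this Riemann sum tends to $(y-x)^\top H(y-x)$.

The orthogonal complement of $T^\epsilon$ in $U$ consists of the residuals $\tilde\chi$ of functions $\chi\in N$. We parametrize it by $c=\Lambda\mathsf d(\chi)=\Lambda\mathsf d(\tilde\chi)$. Write $\mathsf d_k$ for the entries of $\mathsf d(\chi)$, and $\widehat\chi(\omega)=\int_0^1\chi e^{-i\omega u}du$. Any fixed norm of $\chi$ is $O(\kappa^{m-1/2}|c|)$. Integration by parts gives, for $j<m$,
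$$(i\omega)^j\widehat\chi=\widehat{\chi^{(j)}}+\sum_{k<j}\mathsf d_k(i\omega)^{j-k-1},\qquad\widehat{\chi^{(j)}}=\sum_{k=j}^{m-1}\mathsf d_k(i\omega)^{j-k-1}+O\big(\kappa^{m-1/2}|c|\,|\omega|^{j-m-1}\big),$$
the second formula for $\omega\neq0$. The case $j=0$ and (A.3) show that
$$|\tilde\chi|^2=\sum_{|\omega|\ge\kappa}|\widehat\chi(\omega)|^2\to c^\top Hc.$$

By Dirichlet's theorem, $\mathsf t_j(\chi)=\sum_\omega\widehat{\chi^{(j)}}(\omega)$. Subtracting the contribution of the projection, we obtain
$$\mathsf t_j(\tilde\chi)=\sum_{|\omega|\ge\kappa}\widehat{\chi^{(j)}}(\omega)-\sum_{k<j}\mathsf d_k\sum_{|\omega|<\kappa}(i\omega)^{j-k-1}.$$
Multiply by $\kappa^{-j-1/2}$. The remainder contributes $O(|c|/\kappa)$, and the terms with $j-k$ even cancel by symmetry. For odd $j-k$, the coefficient of $c_k$ tends to
$$\frac1{2\pi}\int_{|\xi|>1}(i\xi)^{j-k-1}d\xi\quad\text{if }k>j,\qquad-\frac1{2\pi}\int_{|\xi|<1}(i\xi)^{j-k-1}d\xi\quad\text{if }k<j.$$
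Both expressions equal $-s(j-k)$. Thus $\Lambda\mathsf t(\tilde\chi)\to(\frac12I-P)c$, and the functional tends to $-c^\top(Py+Qx)=-c^\top z$. Its squared norm with respect to $c^\top Hc$ is $z^\top H^{-1}z$. Adding the two parts gives (A.4). □

**Lemma B.3.** *For a CAR($m$) process in the Legendre basis, let $\Lambda=\operatorname{diag}(j!\,p^{-2j-1})$ and $E=(1/(j+k+1))$, and let $\mathbf 1$ be the vector of ones. Then*
$$\Lambda C\Lambda=E+O(p^{-1}),\qquad\Lambda A\Lambda=JEJ+O(p^{-1}),\qquad\Lambda B\Lambda=(-1)^{p+m}p^{-1}J\mathbf 1\mathbf 1^\top+O(p^{-2}).$$

*Proof.* We have
$$\alpha_l^{(j)}(1)=\frac{\sqrt{2l+1}}{j!}\,(l+j)(l+j-1)\cdots(l-j+1),\qquad\alpha_l^{(j)}(0)=(-1)^{l+j}\alpha_l^{(j)}(1).$$
Suppose first that $U$ is replaced by $V_{p+m}$. The formulas then follow by summing, with or without alternating signs, a polynomial in $l$ with leading term $2l^{2j+2k+1}$ over $l<p+m$. It remains to show that this replacement costs $O(p^{-2})$.

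The operator $L^*$ maps $V_p$ onto itself, so $U=V_p\oplus\ker L^*$. For $\chi\in\ker L^*$, Rodrigues' formula gives
$$c_l:=\langle\chi,\alpha_l\rangle=\mu_l\,\mathbb E\chi^{(l)}(\mathsf b_l),\qquad\mu_l=\frac{\sqrt{2l+1}\,l!}{(2l+1)!},$$
where $\mathsf b_l$ has the Beta$(l+1,l+1)$ distribution. Note that $\mu_{l+1}/\mu_l\le1/l$.

The function $v=\chi^{(p)}$ also lies in $\ker L^*$. On this space $|v|_*=\max_{l<m}|v^{(l)}(1/2)|$ is a norm, and $\sup_u|v^{(l)}(u)|\le K^{l+1}|v|_*$ for all $l$. Since $\mathsf b_l$ concentrates at $1/2$, for large $p$ we have $\max_{l<m}|c_{p+l}|/\mu_{p+l}\ge|v|_*/2$. Consequently,
$$|c_{p+m+i}|\le(K/p)^{i+1}\max_{l<m}|c_{p+l}|,\qquad i\ge0.$$

Hence $U\ominus V_p$ has a basis $\alpha_{p+l}+v_l$, $l<m$, where $v_l\perp V_{p+m}$ and $|\langle v_l,\alpha_{p+m+i}\rangle|\le(K/p)^{i+1}$. The Gram matrix of this basis is $I+O(p^{-2})$. For $u=0,1$, we have $\Lambda\tau_u(\alpha_{p+l})=O(p^{-1/2})$ and $\Lambda\tau_u(v_l)=O(p^{-3/2})$. The rescaled forms of $U$ and $V_{p+m}$ thus differ by $O(p^{-2})$. □

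**Lemma B.4.** *Suppose Assumption 2.1 holds and $b$ is fixed. Let $\zeta_i\in\mathbb R^d$ be the shifts of a vector of linear functionals of $X$ on $[0,b]$ with identity covariance, and let $\widehat M=n^{-1}\sum_{i=1}^n\zeta_i\zeta_i^\top$. Then, for every matrix $M$,*
$$\operatorname{Var}(\operatorname{tr}M\widehat M)\le K|M|_F^2/n,$$
*where $K$ depends only on $f$ and $b$. If $d^2=o(n)$, then $\|\widehat M-I\|=o_{\mathbb P}(1)$ and $\log\det\widehat M=O_{\mathbb P}(\sqrt{d/n}+d^2/n)$.*

*Proof.* For a CAR($m$) process, a linear functional of the record on $[i,i+b]$ has the form $Z_i=c_i^\top S(i)+\int_i^{i+b}\phi_i\,dW$, and its two terms are independent. The sequence $S(i)$ is a stable vector autoregression, and almost every time point lies in at most $b$ of the intervals. Hence
$$\operatorname{Var}\Big(\sum_iZ_i\Big)\le K\sum_i\operatorname{Var}(Z_i).$$
The same bound holds for $X$, since $f\asymp f_0$. Therefore the covariance matrix $\Xi$ of $(\zeta_1,\dots,\zeta_n)$ satisfies $\|\Xi\|\le K$.

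We may take $M$ symmetric. The variance of the Gaussian quadratic form $\operatorname{tr}M\widehat M$ is then
$$2n^{-2}\big|\Xi^{1/2}(I_n\otimes M)\Xi^{1/2}\big|_F^2\le K|M|_F^2/n.$$
It follows that $\mathbb E|\widehat M-I|_F^2\le Kd^2/n$ and $\operatorname{Var}(\operatorname{tr}\widehat M)\le Kd/n$. Finally, $\log\det\widehat M=\operatorname{tr}(\widehat M-I)+O(|\widehat M-I|_F^2)$ whenever $\|\widehat M-I\|\le1/2$. □
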